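# A Worst-Case Complexity Threshold at Abundance One Half for Sparse Unmixing of Hyperspectral Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace matching pursuit is motivated by pixels in which one endmember dominates, but its recovery theorems rely on weak correlation of the spectral library. This paper asks how dominant the endmembers must be before no bound on correlation is needed. We assume nonnegative, sum-to-one abundances, with each of the $P$ endmembers reaching abundance $\theta$ in some pixel. For noiseless data and libraries of spark at least $P+3$, the threshold is exactly one half. If $\theta\ge 1/2$, an algorithm called dominance pruning finds all the endmembers in polynomial time, even when the data are rank deficient. For each fixed $\theta<1/2$, no polynomial-time algorithm always finds them unless NP = RP, even when the solution is unique. Under the planted clique conjecture, hardness persists when the spark exceeds any fixed multiple of $P$. For bounded noise, we give recovery conditions whose constants no algorithm can improve in the worst case. We also determine the spark needed for uniqueness at every $\theta$ other than $1/3,1/4,\dots$

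**Index Terms**

Sparse unmixing, dominant endmember, dictionary pruning, multiple-measurement vector (MMV), spark, computational complexity.

## I. INTRODUCTION

A pixel of a hyperspectral image usually covers several materials. In the linear mixing model its spectrum is a convex combination of endmember spectra, and sparse unmixing looks for these endmembers in a large spectral library [2]. Library spectra are strongly correlated, so the coherence and restricted isometry conditions used to analyze greedy and convex methods rarely hold.

Shi, Tang, Duren and Jiang [1] proposed subspace matching pursuit (SMP) for this problem. They attribute its accuracy to *low-degree mixed pixels*, in which one endmember has a large abundance, and suggest values such as 0.6 or 0.7. Their recovery theorems do not use this property and instead restrict the correlation of the library. This raises a question: how dominant must the endmembers be for dominance to replace incoherence?

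Several lines of work are close to it. Uniqueness of a row-sparse solution is governed by the spark of the library and the rank of the data [3], [4]. When that rank equals the number $P$ of endmembers, MUSIC recovers the support from noiseless data [5], and it is used to prune spectral libraries [6], [7]. Abundances above one half force full rank by diagonal dominance, so that noiseless case is already covered. For rank-deficient data, the polynomial-time guarantees in [8], [9] need restricted isometry conditions. Purity thresholds are known for blind unmixing [10], where they also require well-spread pixels. Finally, general sparse approximation is NP-hard [11], but that result does not address scenes in which every endmember dominates a pixel.

We prove the following for nonnegative, sum-to-one abundances, when each endmember reaches abundance $\theta$ in some pixel.

1. For noiseless data and spark at least $P+3$, recovery takes polynomial time if $\theta\ge1/2$. For fixed $\theta<1/2$ it is NP-hard under randomized reductions. Under the planted clique conjecture it remains hard far inside the uniqueness region of [3].
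2. For bounded noise and $\theta>1/2$, recovery is exact when the noise per pixel is below $(\theta-1/2)\gamma_1$. Here $\gamma_1$ is the distance from the other library members to the affine hull of the endmembers. At $\theta=1/2$ this linear law is replaced by a quadratic one. Both constants are optimal in the worst case.
3. The spark that guarantees noiseless uniqueness is $P+3$ at $\theta=1/2$ and $\lfloor 3P/2\rfloor+2$ just below it.

Section II gives the model, and Section III treats uniqueness. Section IV presents and analyzes the algorithm. Section V states the hardness results, and Section VI concludes. The theorems are proved in the appendices.

## II. SPARSE UNMIXING WITH DOMINANT ENDMEMBERS

Let $\mathbf A\in\mathbb R^{L\times m}$ be a library with columns $\mathbf a_i$, and let $\mathbf A_T$ consist of the columns indexed by $T$. The pixels $\mathbf y_1,\dots,\mathbf y_K$ are the columns of

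$$\mathbf Y=\mathbf A\mathbf X+\mathbf N,\qquad \mathbf X\ge0,\qquad \mathbf 1^T\mathbf X=\mathbf 1^T. \tag{1}$$

Each column of $\mathbf N$ has Euclidean norm at most $\delta$. The support $S$ is the set of nonzero rows of $\mathbf X$, and $P=|S|$.

*Definition 2.1:* For $0<\theta\le1$, the scene (1) is *$\theta$-dominant* if $\max_c X_{ic}\ge\theta$ for every $i\in S$.

Only one pixel per endmember is constrained. When $\theta\le1/2$, several endmembers may share that pixel, as in the 50/50 mixtures used in the first synthetic experiment of [1].

The *spark* of $\mathbf A$ is the smallest number of linearly dependent columns, or infinity if there are none. For noiseless data, the row-sparse problem is

$$\min_{\mathbf Z}\|\mathbf Z\|_{\text{row-0}}\quad\text{subject to}\quad \mathbf A\mathbf Z=\mathbf Y, \tag{2}$$

where $\|\mathbf Z\|_{\text{row-0}}$ counts nonzero rows. We use the following known result.

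*Theorem 2.1 (Chen and Huo [3]):* If $\delta=0$ and $\operatorname{spark}(\mathbf A)\ge 2P-\operatorname{rank}(\mathbf Y)+2$, then $\mathbf X$ is the unique solution of (2).

This condition cannot be weakened if only the rank is known [4].

## III. IDENTIFIABILITY OF DOMINANT ENDMEMBERS

Let $s(\theta,P)$ be the least integer $s$ such that $\operatorname{spark}(\mathbf A)\ge s$ makes $\mathbf X$ the unique solution of (2) for every noiseless $\theta$-dominant scene with $P$ endmembers.

*Theorem 3.1:* For $P\ge2$,

$$s(\theta,P)=\begin{cases}P+2,&\theta>1/2,\\ P+3,&\theta=1/2,\\ 2P-\lceil P/q\rceil+2,&\frac1{q+1}<\theta<\frac1q,\quad q=2,3,\dots\end{cases}$$

The proof is in Appendix A. The upper bounds in the first and third lines combine Theorem 2.1 with a rank bound for stochastic matrices due to Lavi [12]. Rank does not explain the middle line. At $\theta=1/2$ the rank can be $P/2$, in which case Theorem 2.1 asks for spark $3P/2+2$.

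## IV. DOMINANCE PRUNING (DP)

This section states the algorithm, shows that it is a safe pruning rule, and gives its recovery conditions. It ends with a comparison with SMP and MUSIC.

### A. Statement of Algorithm

SMP selects a library member when it resembles a pixel. DP discards a member when it cannot dominate any pixel, given the members that remain.

*Definition 4.1:* Fix $\theta$ and $\delta$. An index $i\in T$ is *supported in $T$* if

$$\min_{1\le c\le K}\operatorname{dist}\big(\mathbf y_c,\ \theta\mathbf a_i+(1-\theta)\operatorname{conv}(\mathbf A_T)\big)\le\delta. \tag{3}$$

The set $T$ is *self-supporting* if all its elements are supported in $T$.

**Algorithm 1: Dominance pruning**

1. Set $T=\{1,\dots,m\}$.
2. Delete from $T$ every index that is not supported in $T$.
3. If an index was deleted, return to step 2.
4. Output $\widehat S=T$, and estimate the abundances by constrained least squares on $\mathbf A_{\widehat S}$.

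The algorithm needs neither $P$ nor a rank estimate. It solves $O(m^2K)$ convex quadratic programs, which reduce to linear programs when $\delta=0$. It therefore runs in polynomial time on rational inputs [13].

### B. Dictionary Pruning Using DP

The deletion scheme is the familiar one for computing the core of a graph. Test (3) becomes easier to pass as $T$ grows. By induction, no element of a self-supporting set is ever deleted, so $\widehat S$ is the largest self-supporting set.

In a $\theta$-dominant scene, $S$ is self-supporting. Indeed, if $X_{ic}\ge\theta$, then removing mass $\theta$ from that entry leaves nonnegative abundances of total mass $1-\theta$. Hence, for every library,

$$S\subseteq\widehat S. \tag{4}$$

### C. Theoretical Analysis

We begin with noiseless data.

*Theorem 4.1:* Suppose that $\delta=0$, the scene is $1/2$-dominant, and $\operatorname{spark}(\mathbf A)\ge P+3$. Then DP with $\theta=1/2$ returns $\widehat S=S$.

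For noisy data we need quantitative versions of the spark condition.

*Definition 4.2:* Assume $m>P$, and let $H$ be the affine hull of the endmembers. Put

$$\gamma_1=\min_{i\notin S}\operatorname{dist}(\mathbf a_i,H),\qquad \Gamma=\max_{i\notin S}\operatorname{dist}(\mathbf a_i,H),$$

$$\gamma_2=\min_{i\notin S,\ 1\le j\le m}\operatorname{dist}\Big(\frac{\mathbf a_i+\mathbf a_j}2,H\Big).$$

For a compact convex set $Q$ and $\theta>1/2$, define

$$Q_\theta=\Big\{\frac{\theta\mathbf p-(1-\theta)\mathbf p'}{2\theta-1}:\ \mathbf p,\mathbf p'\in Q\Big\}.$$

*Theorem 4.2:* Let the scene be $\theta$-dominant with $\theta>1/2$, and let $Q=\operatorname{conv}(\mathbf A_S)$. Every member retained by DP lies within $2\delta/(2\theta-1)$ of $Q_\theta$. In particular, $\widehat S=S$ if

$$\delta<(\theta-\tfrac12)\,\gamma_1. \tag{5}$$

These conclusions and (4) also hold for the one-pass rule that retains the members within $\delta/(2\theta-1)$ of $(\operatorname{conv}\mathbf Y)_\theta$.

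The one-pass rule solves only $m$ quadratic programs. Condition (5) has no factor depending on $P$, $K$, $m$ or the conditioning of $\mathbf A_S$. For the abundances 0.6 and 0.7 mentioned in [1], it allows noise below $0.1\gamma_1$ and $0.2\gamma_1$, respectively.

The right side of (5) vanishes at one half, but some tolerance to noise remains.

*Theorem 4.3:* Let the scene be $\theta$-dominant with $\theta\le1/2$. Then $\widehat S=S$ if

$$2\delta\Gamma+(1-2\theta)\Gamma^2<2(1-\theta)\gamma_2^2. \tag{6}$$

At $\theta=1/2$ this condition is $\delta<\gamma_2^2/(2\Gamma)$.

Since $\gamma_2\le\Gamma/2$, condition (6) can hold only when $\theta>1/3$. The next theorem shows that (5) and (6) are sharp.

*Theorem 4.4:* For every $\theta\in[1/3,1]$, there are two $\theta$-dominant scenes with the same $\mathbf A$, $\mathbf Y$ and $\delta$, and with disjoint supports $S,S'$ of equal size, such that the following hold.

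1. For $S$, the two sides of (5) are equal if $\theta>1/2$, and the two sides of (6) are equal if $\theta\le1/2$.
2. The values of $\gamma_1,\gamma_2,\Gamma$ for $S'$ can be made arbitrarily close to those for $S$.
3. If $\theta=1/2$, the ratio $\gamma_2/\Gamma$ can be made arbitrarily small.

Consequently, if the right side of (5) or (6) is multiplied by any constant greater than one, no algorithm can guarantee recovery under the resulting condition. Theorems 4.1–4.4 are proved in Appendix B.

### D. Comparison with SMP and MUSIC

*SMP can miss every endmember at any dominance below one.* Fix $\theta<1$, an SMP correlation threshold $t<1$, $P\ge2$ and $L\ge P+2$. Choose endmembers such that $\mathbf 1,\mathbf a_1,\dots,\mathbf a_P$ are independent. Take a noiseless $\theta$-dominant scene with $L-1$ distinct pixels, none of them pure. After the mean removal used by SMP, no two of these pixels and endmembers are parallel.

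Now add to the library one generic member very close to each pixel. The library has spark $L+1\ge P+3$. Run on the whole image, SMP selects exactly the $L-1$ added members in its first iteration. After mean removal they span $\mathbf 1^\perp$, so the residual is zero and no endmember has been selected. DP is exact on this scene whenever $\theta\ge1/2$.

*MUSIC has no noise tolerance that is uniform in $K$.* Take $\mathbf A=\mathbf I_3$, $S=\{1,2\}$ and $0<\delta<1/2$. Use the pixel $\mathbf e_2$ once and each of $\mathbf e_1\pm\delta\mathbf e_3$ exactly $n$ times. Then $\mathbf Y\mathbf Y^T=\operatorname{diag}(2n,1,2n\delta^2)$. Once $2n\delta^2>1$, MUSIC with the two leading singular vectors selects $\{1,3\}$. Here $\theta=1$ and $\gamma_1=\sqrt{3/2}$, so DP is exact for every $n$.

## V. COMPLEXITY BELOW ONE HALF

We now show that, under standard complexity assumptions, no efficient algorithm extends Theorem 4.1 to a smaller $\theta$.

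We use the planted clique conjecture in the following form. If a clique on $\lceil n^{1/3}\rceil$ random vertices is added to the random graph $G(n,1/2)$, no randomized polynomial-time algorithm finds a clique of that size with probability $1-o(1)$. This follows from the usual detection form, stated for example in [14, Hypothesis 1].

*Theorem 5.1:* Fix a rational $\theta\in(0,1/2)$. Consider noiseless $\theta$-dominant scenes in which $\mathbf A$ and $\mathbf Y$ have rational entries in $[0,1]$, $P$ is given, $\operatorname{rank}(\mathbf Y)=P/2$, and $\mathbf X$ is the unique solution of (2).

1. Unless NP = RP, no randomized polynomial-time algorithm finds $S$ with probability at least $2/3$ on every such scene with $\operatorname{spark}(\mathbf A)\ge P+\max\{3,\sqrt{P/2}\}$.
2. Fix an integer $C\ge2$. Under the planted clique conjecture, no such algorithm exists for the scenes with $\operatorname{spark}(\mathbf A)>CP$.

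The proof is in Appendix C. Attaching generic vectors to the edges of a graph is an established device, used for the spark [15] and for robust subspace recovery [16]. The additional task here is to write down, without knowing the solution, a pixel in which each hidden endmember has abundance nearly one half, while keeping the spark above $P$.

*Corollary 5.2:* Unless NP = RP, no deterministic polynomial-time rule can name even one library member outside $S$ on every scene of part 1 with $m>P$.

Indeed, deleting that member preserves all the hypotheses, so repeated use of the rule would find $S$.

## VI. CONCLUSION

For noiseless data and libraries of spark at least $P+3$, one half is the smallest dominance that guarantees efficient sparse unmixing, assuming NP ≠ RP. Dominance pruning attains this threshold and has optimal worst-case constants under bounded noise.

The guarantees require the sum-to-one model and dominance of every endmember, and we have not tested the algorithm on measured data. Two questions remain open. One is the value of $s(1/q,P)$ for $q\ge3$. The other is whether part 2 of Theorem 5.1 follows from NP ≠ RP alone.

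## APPENDIX A
## PROOF OF THEOREM 3.1

We first prove three lemmas.

*Lemma A.1:* Let $T$ be nonempty and self-supporting. Suppose every pixel lies within $\delta$ of an affine subspace $W$. Let $i\in T$ attain $\rho=\max_{l\in T}\operatorname{dist}(\mathbf a_l,W)$. Then some $j\in T$ satisfies

$$2(1-\theta)\operatorname{dist}\Big(\frac{\mathbf a_i+\mathbf a_j}2,W\Big)^2\le(1-2\theta)\rho^2+2\delta\rho. \tag{7}$$

*Proof:* Let $\mathbf z(\mathbf a)$ be $\mathbf a$ minus its orthogonal projection onto $W$. This map is affine and nonexpansive. Write $\mathbf z_l=\mathbf z(\mathbf a_l)$. By (3), some $\mathbf w\in\operatorname{conv}\{\mathbf z_l:l\in T\}$ satisfies $\|\theta\mathbf z_i+(1-\theta)\mathbf w\|\le2\delta$. Taking the inner product with $\mathbf z_i$ gives

$$(1-\theta)\langle\mathbf z_i,\mathbf w\rangle\le2\delta\rho-\theta\rho^2.$$

Choose $j\in T$ with $\langle\mathbf z_i,\mathbf z_j\rangle\le\langle\mathbf z_i,\mathbf w\rangle$. Since $\|\mathbf z_j\|\le\rho$,

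$$(1-\theta)\|\mathbf z_i+\mathbf z_j\|^2\le2(1-\theta)\rho^2+4\delta\rho-2\theta\rho^2.$$

Dividing by two gives (7). □

*Lemma A.2:* Let $\theta=1/2$, $\delta=0$ and $\operatorname{spark}(\mathbf A)\ge P+3$. If $|S'|\le P$ and every pixel lies in the span of $\mathbf A_{S'}$, then $S'$ contains every self-supporting set.

*Proof:* Apply Lemma A.1 to a nonempty self-supporting set $T$, with $W=\operatorname{span}(\mathbf A_{S'})$. It gives $\mathbf a_i+\mathbf a_j\in W$. If $\rho>0$, then $i\notin S'$, and we have a nontrivial relation among at most $P+2$ columns. Hence $\rho=0$, and all of $\mathbf A_T$ lies in $W$. The spark condition now gives $T\subseteq S'$. □

The next lemma is a form of the diagonal-rank theorem in [12, Theorem 3.1]. We include a short proof for completeness.

*Lemma A.3:* In a $\theta$-dominant scene, $\operatorname{rank}(\mathbf X)\ge\lceil P/q\rceil$, where $q=\lfloor1/\theta\rfloor$.

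*Proof:* Suppose $P>q\operatorname{rank}(\mathbf X)$. Choose disjoint sets $B_1,\dots,B_q$ of nonzero rows successively. Each is a basis of maximum volume, drawn from the rows not yet chosen, for the span of those rows. Some nonzero row $i$ remains.

By Cramer's rule, row $i$ is a combination of the rows in each $B_l$ with coefficients in $[-1,1]$. In a column $c$ with $X_{ic}\ge\theta$, this gives $\sum_{j\in B_l}X_{jc}\ge\theta$ for every $l$. That column sums to at least $(q+1)\theta>1$, a contradiction. □

*Proof of Theorem 3.1:* If the spark exceeds $P$, then $\operatorname{rank}(\mathbf Y)=\operatorname{rank}(\mathbf X)$. The first and third upper bounds therefore follow from Lemma A.3 and Theorem 2.1. For $\theta=1/2$, Lemma A.2 shows that every feasible support of size at most $P$ contains $S$, and so equals $S$. Independence of $\mathbf A_S$ gives uniqueness.

For the lower bounds, note that every subspace of $\mathbf 1^\perp$ is the null space of a library with positive entries. To obtain its rows, take a basis of the orthogonal complement that includes $\mathbf 1$, and add multiples of $\mathbf 1$ to the other basis vectors.

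For $\theta>1/2$, take $P+1$ members whose only relation is $\mathbf a_1=\frac1P\sum_{i=2}^{P+1}\mathbf a_i$. Use the pixels $\mathbf a_1,\dots,\mathbf a_P$. The spark is $P+1$, and $\{2,\dots,P+1\}$ is a second feasible support.

For $\theta=1/2$, take $P+2$ members whose only relation is $(\mathbf a_1+\mathbf a_2)/2=\frac1P\sum_{i=3}^{P+2}\mathbf a_i$. Use the pixels $(\mathbf a_1+\mathbf a_2)/2,\mathbf a_3,\dots,\mathbf a_P$. The spark is $P+2$, and $\{3,\dots,P+2\}$ is a second feasible support.

For $\theta<1/q$ with $q\ge2$, put $r=\lceil P/q\rceil<P$. Partition $\{1,\dots,P\}$ into $r$ blocks of size at most $q$. Let the columns of $\mathbf X_0$ be the uniform distributions on these blocks. Choose positive $P\times r$ matrices $\mathbf X_1,\mathbf X_2$ with unit column sums, close enough to $\mathbf X_0$ that every row has an entry above $\theta$. Put

$$\mathbf Z=\begin{bmatrix}\mathbf X_1\\-\mathbf X_2\end{bmatrix}.$$

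Any $r$ rows of $\mathbf Z$ omit a row of each half, so the column sums place no constraint on them. A generic choice therefore makes every $r\times r$ minor nonzero. The largest number of zeros in a nonzero vector of $\operatorname{range}(\mathbf Z)$ is then $r-1$.

A library with this null space has spark $2P-r+1$. Its two halves, with abundances $\mathbf X_1$ and $\mathbf X_2$, produce the same pixels. □

## APPENDIX B
## PROOFS OF THEOREMS 4.1–4.4

*Lemma B.1:* Let $\theta>1/2$, and let $T$ be nonempty and self-supporting. Suppose every pixel lies within $\delta_0$ of a compact convex set $Q$. Then every column of $\mathbf A_T$ lies within $(\delta+\delta_0)/(2\theta-1)$ of $Q_\theta$.

*Proof:* For a unit vector $\mathbf u$, put $g(\mathbf u)=\max_{i\in T}\langle\mathbf u,\mathbf a_i\rangle$ and $\sigma(\mathbf u)=\max_{\mathbf p\in Q}\langle\mathbf u,\mathbf p\rangle$. Applying (3) to an index attaining $g(\mathbf u)$ gives

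$$\theta g(\mathbf u)\le\sigma(\mathbf u)+(1-\theta)g(-\mathbf u)+\delta+\delta_0.$$

Multiply by $\theta$, and add $1-\theta$ times the same inequality for $-\mathbf u$. The terms in $g(-\mathbf u)$ cancel, leaving

$$(2\theta-1)g(\mathbf u)\le\theta\sigma(\mathbf u)+(1-\theta)\sigma(-\mathbf u)+\delta+\delta_0.$$

The first two terms on the right add up to $2\theta-1$ times the support function of $Q_\theta$. Since $\mathbf u$ is arbitrary, the lemma follows. □

*Proof of Theorem 4.1:* Lemma A.2 with $S'=S$ gives $\widehat S\subseteq S$. Combine this with (4). □

*Proof of Theorem 4.2:* Apply Lemma B.1 with $T=\widehat S$ and $\delta_0=\delta$. Since $Q_\theta\subseteq H$, condition (5) excludes every index outside $S$.

For the one-pass rule, put $Q'=\operatorname{conv}\mathbf Y$. Lemma B.1, applied to $S$ and $Q'$ with $\delta_0=0$, shows that all endmembers are retained. Each point of $Q'$ is within $\delta$ of $Q$, so each point of $Q'_\theta$ is within $\delta/(2\theta-1)$ of $Q_\theta$. The triangle inequality completes the proof. □

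*Proof of Theorem 4.3:* Condition (6) implies $\gamma_2>0$, and hence $\gamma_1>0$. Suppose $\widehat S\ne S$, and apply Lemma A.1 with $T=\widehat S$ and $W=H$. Then $0<\rho\le\Gamma$ and $i\notin S$. Since $1-2\theta\ge0$, inequality (7) gives

$$2(1-\theta)\gamma_2^2\le(1-2\theta)\Gamma^2+2\delta\Gamma,$$

which contradicts (6). □

*Proof of Theorem 4.4:* Let $\mathbf U$ have unit columns $\mathbf u_1,\dots,\mathbf u_P$, and let $\lambda>0$. The library consists of $\mathbf a_i=(\lambda\mathbf e_i,\mathbf 0)$, forming $S$, and $\mathbf a_i'=(\lambda\mathbf e_i,\mathbf u_i)$, forming $S'$. For $S$,

$$\gamma_1=\Gamma=1,\qquad\gamma_2=\tfrac12\min\Big\{1,\ \min_{i,j}\|\mathbf u_i+\mathbf u_j\|\Big\}. \tag{8}$$

If $\mathbf 1^T\mathbf x=1$, the squared distance from $(\lambda\mathbf x,\mathbf v)$ to the affine hull of $\mathbf A_{S'}$ is

$$\min_{\mathbf 1^T\mathbf z=1}\ \lambda^2\|\mathbf x-\mathbf z\|^2+\|\mathbf v-\mathbf U\mathbf z\|^2.$$

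This tends to $\|\mathbf v-\mathbf U\mathbf x\|^2$ as $\lambda\to\infty$. Thus the three quantities for $S'$ tend to the values in (8).

We will choose abundance vectors $\mathbf x_1,\dots,\mathbf x_P$ with $(\mathbf x_c)_c=\theta$ and $\|\mathbf U\mathbf x_c\|=2\delta$. The pixel $\mathbf y_c=(\lambda\mathbf x_c,\mathbf U\mathbf x_c/2)$ is then at distance $\delta$ from both $\mathbf A_S\mathbf x_c$ and $\mathbf A_{S'}\mathbf x_c$. This gives the two scenes.

If $\theta>1/2$, take $P=2$, $\mathbf u_2=-\mathbf u_1$, $\mathbf x_1=(\theta,1-\theta)$ and $\mathbf x_2=(1-\theta,\theta)$. Then $\delta=\theta-1/2$, which is equality in (5).

If $\theta\le1/2$, take an odd $P\ge3$ with $\theta\ge(1-\theta)\cos(\pi/P)$. The choice $P=3$ always works, and every odd $P\ge3$ works when $\theta=1/2$. Let the $\mathbf u_i$ be the successive vertices of a regular $P$-gon. With indices modulo $P$, put

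$$\mathbf x_c=\theta\mathbf e_c+\frac{1-\theta}2\big(\mathbf e_{c+(P-1)/2}+\mathbf e_{c+(P+1)/2}\big).$$

Then $2\delta=\theta-(1-\theta)\cos(\pi/P)$ and $\gamma_2=\sin(\pi/(2P))$. Hence

$$2\delta+1-2\theta=(1-\theta)\big(1-\cos(\pi/P)\big)=2(1-\theta)\gamma_2^2,$$

which is equality in (6). Letting $P$ grow at $\theta=1/2$ proves the last assertion. □

## APPENDIX C
## PROOF OF THEOREM 5.1

Both parts use one construction, which turns a hypergraph into a library and a set of pixels.

*Definition C.1:* Let $k\ge h\ge2$. Consider an $h$-uniform hypergraph whose vertices have colors $\chi(u)\in\{1,\dots,k\}$, with distinct colors inside each edge. Let $\nu(\Lambda)$ be the number of edges contained in a vertex set $\Lambda$. A *complete set* is a set of $k$ vertices all of whose $h$-subsets are edges. Put

$$D=\binom{k-1}{h-1},\qquad r=kD,\qquad P=2r,\qquad\eta=\tfrac12-\theta,\qquad\varepsilon=\eta/P^2.$$

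Below, $J$ ranges over the $h$-subsets of colors.

- **Bands.** There is a coordinate vector $\mathbf f_{\alpha,J}$ for each pair with $\alpha\in J$, giving $r$ coordinates. There is also a coordinate vector $\mathbf g_{u,J}$ for each vertex $u$ and each $J\ni\chi(u)$, giving $D$ coordinates per vertex.
- **Library.** For each edge $E$, each $u\in E$ and each sign, form
$$\mathbf b=\mathbf f_{\chi(u),\chi(E)}\pm\mathbf g_{u,\chi(E)}+\boldsymbol\xi.$$
The *allowed coordinates* of this column are all $\mathbf f$-coordinates and all $\mathbf g$-coordinates of vertices in $E$. On these, the entries of $\boldsymbol\xi$ are uniform on $\{\varepsilon/M,2\varepsilon/M,\dots,\varepsilon\}$, where $M=m4^{L+m}$. Its other entries are zero. All random entries, in all columns, are independent. The library member is $\mathbf b/\phi(\mathbf b)$, where $\phi$ sums the $\mathbf f$-coordinates.
- **Pixels.** For each pair with $\alpha\in J$, put
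$$\mathbf y_{\alpha,J}=(1-\eta)\mathbf f_{\alpha,J}+\frac\eta r\sum_{\alpha',J'}\mathbf f_{\alpha',J'}.$$

For fixed $h$ the construction takes polynomial time. The pixels span the $r$-dimensional space $F$ of the $\mathbf f$-coordinates, so their rank is $P/2$.

Every member and pixel has $\phi=1$ and entries in $[-1,2]$. The invertible linear map $\mathbf z\mapsto(\mathbf z+\phi(\mathbf z)\mathbf 1)/3$ puts all entries in $[0,1]$ without changing any linear relation. We apply it last and omit it from the analysis.

We will use the following count. If $1\le\ell=|\Lambda|\le k$, then

$$2h\,\nu(\Lambda)\le2\ell\binom{\ell-1}{h-1}\le2\ell D\le D(k+\ell). \tag{9}$$

Equality holds throughout only if $\Lambda$ is a complete set.

*Lemma C.1:* The $P$ members attached to the edges of a complete set represent the pixels as a $\theta$-dominant scene.

*Proof:* These columns involve exactly $r+kD=P$ coordinates. Before normalization they form a square matrix $\mathbf B_0+\boldsymbol\Xi$, with $\mathbf B_0^T\mathbf B_0=2\mathbf I$ and $\|\boldsymbol\Xi\|_2\le P\varepsilon=\eta/P\le1/8$. Its smallest singular value therefore exceeds one.

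Fix a pixel $\mathbf y=\mathbf y_{\alpha,J}$. Let $\mathbf x^0$ give weight $\eta/P$ to every column, and an additional weight $(1-\eta)/2>\theta$ to each of the two columns built on $\mathbf f_{\alpha,J}$. Then $\mathbf B_0\mathbf x^0=\mathbf y$ and $\|\mathbf x^0\|_2\le1$. The solution of $(\mathbf B_0+\boldsymbol\Xi)\mathbf x=\mathbf y$ satisfies

$$\|\mathbf x-\mathbf x^0\|_2=\|(\mathbf B_0+\boldsymbol\Xi)^{-1}\boldsymbol\Xi\mathbf x^0\|_2<\eta/P.$$

So $\mathbf x$ is positive, and its two distinguished entries exceed $\theta$.

Normalizing a column multiplies its weight by $\phi(\mathbf b)\ge1$. The resulting weights sum to $\phi(\mathbf y)=1$. Each of the $P$ columns is distinguished in one pixel, so the scene is $\theta$-dominant. □

*Lemma C.2:* With probability at least $1-2^{-(L+m)}$, both of the following hold.

(a) If $2h\,\nu(\Lambda)\le D(k+|\Lambda|)$ whenever $|\Lambda|\le\ell$, then $\operatorname{spark}(\mathbf A)>D(k+\ell+1)$.

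(b) Every set of at most $P$ members whose span contains the pixels is the set of members attached to a complete set.

*Proof:* Consider the matrix before normalization, which has the same submatrix ranks as $\mathbf A$. A minor is a nonzero polynomial in the random entries exactly when its allowed positions contain a perfect matching. There are at most $2^{L+m}$ minors, each of degree at most $m$. By the Schwartz–Zippel lemma [17], with the stated probability none of these nonzero polynomials vanishes. The rank of each submatrix is then the size of a largest matching in its allowed positions.

For a nonempty set $T'$ of members, let $\Lambda$ be the union of their edges. Then $|T'|\le2h\,\nu(\Lambda)$. Together these members have $r$ allowed $\mathbf f$-coordinates and $D|\Lambda|$ allowed $\mathbf g$-coordinates.

By Hall's theorem, a dependent set contains a subset $T'$ with $|T'|>r+D|\Lambda|=D(k+|\Lambda|)$. The hypothesis of (a) forces $|\Lambda|\ge\ell+1$, which proves (a).

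For (b), suppose $|T|\le P$ and $F\subseteq\operatorname{span}(\mathbf A_T)$. The $\mathbf g$-rows of $\mathbf A_T$ then have rank at most $|T|-r$. The deficiency form of Hall's theorem gives $T'\subseteq T$ with

$$D(k+|\Lambda|)\le|T'|\le2h\,\nu(\Lambda).$$

Since $|T'|\le2kD$, we have $|\Lambda|\le k$. Equality must therefore hold in (9). Thus $\Lambda$ is complete, $|T'|=P$ and $T=T'$. □

In the two reductions below, the hypothetical unmixing algorithm is stopped if it exceeds its polynomial time bound.

*Proof of part 1:* By the Valiant–Vazirani theorem [18] and the standard parsimonious reduction to 3-CNF, NP = RP if uniquely satisfiable 3-CNF formulas can be solved in randomized polynomial time.

Take such a formula with $k\ge3$ clauses, repeating clauses if necessary. Use one color per clause, and one vertex for each satisfying assignment to that clause's variables. Join two vertices of different colors when their assignments are consistent. This graph has exactly one complete set, which encodes the satisfying assignment.

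Apply the construction with $h=2$, so that $D=k-1$ and $P=2k(k-1)$. Lemma C.1 gives a $\theta$-dominant scene. By (9) and Lemma C.2(a) with $\ell=k$,

$$\operatorname{spark}(\mathbf A)\ge P+k\ge P+\max\{3,\sqrt{P/2}\}.$$

Lemma C.2(b) shows that the solution of (2) is unique. Its support reveals the satisfying assignment. □

*Proof of part 2:* Let $G$ be the input graph, with a planted clique of size $\kappa=\lceil n^{1/3}\rceil$. Choose a constant $h\ge2$ so large that $\tau=2^{-(h-1)/2}$ satisfies

$$\tau(1+2C\tau)^{h-1}\le\frac1{8h}.$$

We will take $k=\Theta(\log n)$. For large $n$ we then have $\kappa\ge2k$ and $2D\ge k^{h-1}/(h-1)!$.

*Step 1: sampling.* Independently for each vertex, assign each of the $k$ colors with probability $1/\kappa$, and discard the vertex with the remaining probability. The edges of the hypergraph are the $h$-cliques of $G$ whose vertices have distinct colors.

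Let $\mathcal E$ be the event that each color is assigned to exactly one planted vertex. Then

$$\Pr(\mathcal E)=\frac{\kappa(\kappa-1)\cdots(\kappa-k+1)}{\kappa^k}\Big(1-\frac k\kappa\Big)^{\kappa-k}\ge(2e)^{-k}.$$

On $\mathcal E$, the colored planted vertices form a complete set $\Omega$.

*Step 2: counting the other edges.* Fix the planted set and a coloring in $\mathcal E$. Let $B$ be a set of $b$ unplanted vertices, with $1\le b\le2Ck$. Let $Z(B)$ count the $h$-cliques of $G$ that lie in $\Omega\cup B$ and meet $B$.

An $h$-set with $j$ vertices in $B$ contains at least $j(h-1)/2$ random pairs, so it is a clique with probability at most $\tau^j$. Hence

$$\mathbb E Z(B)\le\sum_{j=1}^h\frac{(b\tau)^jk^{h-j}}{j!\,(h-j)!}=\frac{(k+b\tau)^h-k^h}{h!}\le\frac{b\tau(1+2C\tau)^{h-1}k^{h-1}}{(h-1)!}\le\frac{Db}{4h}.$$

Put $v=(2C+1)k$. The count $Z(B)$ depends on at most $bv$ independent edge indicators, and each changes it by at most $v^{h-2}$. The bounded differences inequality [19] gives

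$$\Pr\Big(Z(B)>\frac{Db}{2h}\Big)\le\exp\Big(-\frac{2(Db/(4h))^2}{b\,v^{2h-3}}\Big)\le e^{-c_0kb},$$

where $c_0>0$ depends only on $C$ and $h$.

Set $k=\lceil3c_0^{-1}\ln n\rceil$. Let $\mathcal F$ be the event that $Z(B)\le D|B|/(2h)$ for all such $B$. A union bound gives

$$\Pr(\mathcal F^c\mid\mathcal E)\le\sum_{b\ge1}n^bn^{-3b}\le2n^{-2}.$$

*Step 3: the spark.* Assume $\mathcal E$ and $\mathcal F$. Let $\Lambda$ be a set of at most $2Ck$ colored vertices, and put $B=\Lambda\setminus\Omega$. By (9), with $Z(\emptyset)=0$,

$$2h\,\nu(\Lambda)\le2h\,\nu(\Lambda\cap\Omega)+2hZ(B)\le D(k+|\Lambda|).$$

Lemma C.2(a) gives $\operatorname{spark}(\mathbf A)>2CkD=CP$. Lemma C.1 gives a $\theta$-dominant scene, whose solution is unique by Theorem 2.1. The unmixing algorithm therefore finds $\Omega$ with probability at least $2/3$.

*Step 4: recovering the clique.* An unplanted vertex $w$ adjacent to all of $\Omega$ would have $Z(\{w\})=\binom k{h-1}\ge D$, contrary to $\mathcal F$. So $\Omega$ together with its common neighbors in $G$ is exactly the planted clique.

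The coloring is independent of the random edges. By Markov's inequality, outside a set of inputs of probability $4n^{-2}$, the conditional probability of $\mathcal F$ given $\mathcal E$ and the input is at least $1/2$. For each remaining input, one trial succeeds with probability at least $(2e)^{-k}/6$.

Run $\lceil n(2e)^k\rceil=n^{O(1)}$ independent trials, and check whether each result is a clique of size $\kappa$. This finds such a clique with probability $1-o(1)$, contradicting the conjecture. □
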